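# How Many Layers Does a Proper Loss Need to Yield Calibration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Błasiok, Gopalan, Hu and Nakkiran showed that minimizing a proper loss plus a complexity penalty gives a smoothly calibrated predictor on every distribution, as long as an extra post-processing layer is cheap. With a budget of $T$ layers, their bound on the calibration error is $O(T^{-1/2})$. We ask what the best possible penalty achieves, and we find the answer with its leading constant.

Take any family of $L$-Lipschitz predictors and any regularizer that charges little for separating two distant inputs. On some distribution with at most four inputs, the minimizer has smooth calibration error at least $(\Lambda H-o(1))/\ln L$. Here $\Lambda$ is the smoothness constant of the dual loss and $H$ is the maximum entropy of the loss. Penalizing the logarithm of the Lipschitz constant attains this bound. For $T$ layers, the optimal error is therefore asymptotic to $1/(4T)$ for the cross-entropy loss and to $1/(8T\ln 2)$ for the squared loss. Explicit recalibration with the same layers has error exponentially small in $T$.

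We also show that every penalty that only counts layers has error $\Omega(T^{-1/2})$, and that training post-processing layers one at a time for the squared loss is exactly as good as training them jointly.

## 1 Introduction

A predictor $f:\mathcal X\to[0,1]$ of a binary label is calibrated if, among the inputs where it predicts $v$, a fraction $v$ have label $1$. There are two ways to obtain such a predictor. One is to recalibrate a trained model explicitly, for example by isotonic regression (Zadrozny and Elkan, 2002). The other is to minimize a proper loss and get calibration as a side effect.

Błasiok, Gopalan, Hu and Nakkiran (2023a), henceforth BGHN, explained when the second way works. They consider the family $K$ of post-processings $v\mapsto v+\eta(v)$ with $\eta$ 1-Lipschitz, which models one extra layer of a network. They prove that a predictor is nearly smoothly calibrated exactly when no such layer can reduce its loss by much. They then apply this to structural risk minimization. If an extra layer costs at most $\lambda$ in penalty, the minimizer has calibration error at most $\sqrt\lambda$ on every distribution.

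**The State of Calibration & Depth.** This guarantee needs one more layer to be always available. A model with at most $T$ layers can imitate that situation only if its penalty keeps it away from the limit. This forces $\lambda$ to be of order $1/T$ and gives error $O(T^{-1/2})$. The iterative algorithm of BGHN has the same rate.

Counting layers is only one choice of penalty. A regularizer could depend on the weights or on the shape of the function in an arbitrary way. BGHN in fact suggest that the relevant regularizer is the unknown implicit bias of gradient descent. Their results leave open that some regularizer makes the error exponentially small in the depth. Our question is: **With $T$ layers and the best possible regularizer, how well calibrated can a minimizer of a proper loss be?**

### 1.1 Our Contributions

Our main result is a **lower bound for all regularizers**, together with a regularizer that matches it up to a factor $1+o(1)$. The lower bound assumes no convexity, continuity or closure property of the regularizer. It depends on the architecture only through its Lipschitz constant, and it covers all the standard smooth proper losses.

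For the squared loss and $T$ layers from $K$, the worst-case smooth calibration errors are as follows.

| Method | Error | Source |
|---|---|---|
| No penalty | $\Theta(1)$ | Claim 2.1 |
| Best penalty on the number of layers | $\Theta(T^{-1/2})$ | BGHN; Proposition 5.1 |
| **Best penalty of any kind** | $(1+o(1))/(8T\ln 2)$ | Theorems 2.3 and 2.4 |
| One layer at a time, best stopping time | $\Theta(1/T)$ | Theorem 5.2 |
| Explicit recalibration | $O(2^{-T/2})$ | Proposition 5.3 |

**Implications.** The number of layers needed for error $\varepsilon$ falls from order $1/\varepsilon^2$ to order $1/\varepsilon$, and no regularizer does better. Any distribution-free guarantee of error $\varepsilon$ from regularized loss minimization requires the model family to contain predictors with Lipschitz constant $e^{\Omega(1/\varepsilon)}$. This includes guarantees based on implicit regularization. Explicit recalibration needs only a Lipschitz constant of $O(1/\varepsilon^2)$, so obtaining calibration as a side effect has an exponential price.

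**Organization.** Section 2 states the main results. Section 3 proves them for the squared loss, and Section 4 extends them to other proper losses. Section 5 treats three specific algorithms. Appendix A discusses related work.

## 2 Overview

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and write $\mathcal L_{\mathcal D}(f)=\mathbb E\,\ell(y,f(x))$. The *smooth calibration error* (Kakade and Foster, 2008; Błasiok et al., 2023b) is
$$\mathsf{smCE}_{\mathcal D}(f)=\sup_\eta\ \mathbb E\big[(y-f(x))\,\eta(f(x))\big],$$
where the *test* $\eta$ ranges over 1-Lipschitz maps $[0,1]\to[-1,1]$. We write $\ln^+z=\ln\max(z,1)$, and $\mathrm{clip}$ for the projection onto $[0,1]$.

The family $K$ consists of the maps $\kappa:[0,1]\to[0,1]$ for which $\kappa(v)-v$ is 1-Lipschitz. These are the nondecreasing 2-Lipschitz maps. Let $K^T$ be the set of compositions of $T$ such layers, with $K^0=\{\mathrm{id}\}$.

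For $T\ge1$, the set $K^T$ consists of all nondecreasing $2^T$-Lipschitz maps. Indeed, such a map $\kappa$ equals $\kappa/2^{T-1}$ followed by $T-1$ copies of $v\mapsto\min(2v,1)$. We call a nondecreasing Lipschitz post-processing a *head*.

We begin by seeing why some penalty is needed. Let $\mathcal P_d$ be uniform on the two labeled points $(\frac{1-d}2,0)$ and $(\frac{1+d}2,1)$.

**Claim 2.1.** *Let $u=f(\frac{1+d}2)-f(\frac{1-d}2)$. On $\mathcal P_d$, the predictor $f$ has squared loss at least $(1-u)^2/4$ and smooth calibration error at least $u(1-u)/4$. In particular, for $d=2^{-T-1}$, every minimizer of the squared loss over $K^T$ has calibration error at least $1/16$.*

The two absolute residuals sum to $1-u$, which gives the bound on the loss. The test $v-c$, with $c$ the average of the two predictions, gives the bound on the calibration error. The ramp
$$r_t(v)=\mathrm{clip}\big(\tfrac12+2^t(v-\tfrac12)\big)$$
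lies in $K^t$. It has the largest possible $u$ and meets the bound on the loss with equality. Hence every minimizer in the last sentence of the claim has $u=1/2$.

We now allow an arbitrary penalty.

**Definition 2.2 (Regularized learner).** A *regularized learner* has a family $\mathcal F$ of predictors and a penalty $R:\mathcal F\to[0,\infty)$, neither of which depends on $\mathcal D$. Given $\mathcal D$, it returns some $f_{\mathcal D}\in\mathcal F$ with
$$\mathcal L_{\mathcal D}(f_{\mathcal D})+R(f_{\mathcal D})\le\inf_{f\in\mathcal F}\big(\mathcal L_{\mathcal D}(f)+R(f)\big)+\xi .$$
The number $\xi$ is its *optimization error*, and the learner is *exact* if $\xi=0$. When $\mathcal X=[0,1]$, the learner has *entry cost at most $\gamma$* if some $f^\circ\in\mathcal F$ satisfies
$$R(f^\circ)+\max\{\ell(0,f^\circ(0)),\ \ell(1,f^\circ(1))\}\le\gamma .$$

A penalty on parameters is covered by letting $R(f)$ be its infimum over the parameters that compute $f$. Lower bounds on $[0,1]$ apply to any domain containing a unit segment.

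Some condition on the entry cost is necessary. The learner that returns the best constant is always calibrated, and for the squared loss its entry cost is $1/4$. Claim 3.1 shows that accurate learners have small entry cost.

**Squared loss.** The upper bound holds on top of any base model.

**Theorem 2.3.** *Let $\mathcal F_0$ be any family of predictors on any domain, and let $L>1$. Suppose that $(\kappa,g)$ minimizes*
$$\mathcal L_{\mathcal D}(\kappa\circ g)+\frac{\ln^+\mathrm{Lip}(\kappa)}{4\ln L}$$
*up to error $\xi$, over $g\in\mathcal F_0$ and $L$-Lipschitz heads $\kappa$. Then $f=\kappa\circ g$ satisfies*
$$\mathcal L_{\mathcal D}(f)\le\inf_{\mathcal F_0}\mathcal L_{\mathcal D}+\xi,\qquad \mathsf{smCE}_{\mathcal D}(f)\le\frac1{8\ln L}+\sqrt\xi .$$

Our main theorem says that the constant $1/8$ cannot be improved.

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, and consider any exact regularized learner for the squared loss whose predictors are $L$-Lipschitz on $[0,1]$ and whose entry cost is at most $\gamma$. Then some distribution $\mathcal D$ with three inputs satisfies*
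$$\mathsf{smCE}_{\mathcal D}(f_{\mathcal D})\ \ge\ \frac{1/4-\gamma-C(\ln L)^{-1/3}}{2\ln L}.$$

The predictors need not be monotone, and ties may be broken in any way. The difficulty is that we cannot compute what an arbitrary learner returns on a given distribution. We avoid this by minimizing over the predictor and the distribution together, with a reward for distributions whose label probabilities change steeply. At a joint minimum, the distribution is a best response to the learner's output. That condition determines a residual without reference to $R$.

**Cross-entropy loss.** As in BGHN, layers now act on the logit. We do not bound the size of their updates, so $T$ layers compute exactly the nondecreasing $2^T$-Lipschitz maps $\mathbb R\to\mathbb R$.

**Corollary 2.5 (of Theorems 4.2 and 4.3).** *For the cross-entropy loss and a $T$-layer head $\kappa$ on any base family, the penalty $\ln^+\mathrm{Lip}(\kappa)/T$ guarantees*
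$$\mathsf{smCE}_{\mathcal D}(f_{\mathcal D})\le \frac1{4T}+\sqrt{\xi/2}.$$
*Conversely, fix $\gamma<\ln2$ and let $T\to\infty$. Every regularized learner with $2^T$-Lipschitz predictors, entry cost at most $\gamma$ and $\xi=o(T^{-2})$ satisfies, for some $\mathcal D$,*
$$\mathsf{smCE}_{\mathcal D}(f_{\mathcal D})\ge\frac{1-\gamma/\ln 2-o(1)}{4T}.$$

## 3 Calibration and Depth for the Squared Loss

The upper bound uses the perturbation of BGHN. The difference is that our penalty charges a small perturbation only in proportion to its size.

*Proof of Theorem 2.3.* The identity head has no penalty, which gives the bound on the loss. Put $\lambda=1/(4\ln L)$. A head with Lipschitz constant above $L$ has objective above $1/4$, while the constant head $1/2$ has objective $1/4$. So $(\kappa,g)$ remains optimal up to $\xi$ when all heads are allowed.

Fix a test $\eta$ and let $b=\mathbb E[(y-f)\eta(f)]$. For $s\in[0,1]$, the map $\mathrm{clip}(\kappa+s\,\eta\circ\kappa)$ is a head with Lipschitz constant at most $(1+s)\mathrm{Lip}(\kappa)$. Switching to it raises the penalty by at most $\lambda s$ and lowers the loss by at least $2sb-s^2$. Hence
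$$2sb-s^2-\lambda s\le\xi .$$
If $b>\lambda/2$, taking $s=b-\lambda/2$ gives $b\le\lambda/2+\sqrt\xi$. ∎

*Proof of Theorem 2.4.* Put
$$N=\lceil\log_2L\rceil+1,\qquad \beta=N^{-1/3},\qquad \lambda=\frac{1/4-\gamma-\beta}{(N+1)(\ln2+\beta)}.$$
We may assume that $\beta\le1/10$ and $\lambda>0$, since otherwise the bound is trivial for large $C$. Note that $\lambda\le1/N=\beta^3$.

A *configuration* $c$ consists of a dyadic interval $[a,b]\subseteq[0,1]$ of length $2^{-n}$, where $0\le n\le N$, and a number $p\in[0,1]$. Let $z$ be the midpoint of the interval. The distribution $\mathcal D_c$ puts mass $(1-\beta)/2$ on each of $(a,0)$ and $(b,1)$. It puts mass $\beta$ on the input $z$, with label drawn from $\mathrm{Ber}(p)$.

Define the reward
$$\rho(c)=n(\ln2+\beta)+\ln\big(2\max(p,1-p)\big),$$
so that $0\le\lambda\rho(c)\le1/4-\gamma-\beta$. Define also
$$Q(c,f)=R(f)+(1-\beta)\,\frac{f(a)^2+(1-f(b))^2}2+\beta\,(p-f(z))^2-\lambda\rho(c).$$
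The difference between $Q(c,f)$ and $\mathcal L_{\mathcal D_c}(f)+R(f)$ does not depend on $f$.

There are finitely many intervals, and $\inf_fQ(c,f)$ is Lipschitz in $p$. So some configuration $c$ minimizes this infimum. Let $f$ be the learner's output on $\mathcal D_c$. Then $(c,f)$ minimizes $Q$ jointly.

Write $\varepsilon=\mathsf{smCE}_{\mathcal D_c}(f)$. Since $\lambda=(1/4-\gamma-O(\beta))/\ln L$, it suffices to prove
$$\varepsilon\ge\tfrac\lambda2\,(1-18\beta^2).\tag{1}$$
We may therefore assume that $\varepsilon\le\lambda$.

**Step 1: the endpoints get different predictions.** Let $u=f(b)-f(a)$. The interval $[0,1]$, the value $p=f^\circ(1/2)$ and the predictor $f^\circ$ give $Q\le\gamma$. As $R(f)\ge0$, it follows that
$$(1-\beta)\frac{(1-u)^2}4\le\gamma+\lambda\rho(c)\le\frac14-\beta .$$
Thus $(1-u)^2\le1-3\beta$, and so $u\ge\beta$.

**Step 2: the residual at the midpoint.** The number $p$ minimizes
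$$\beta(p-f(z))^2-\lambda\ln\big(2\max(p,1-p)\big)$$
over $[0,1]$. At $p=1/2$ the right derivative of this function is smaller than the left derivative, so $p\ne1/2$. Reflecting inputs, labels and predictions about $1/2$ if necessary, assume that $p>1/2$.

Put $M=\beta(p-f(z))$. The first-order condition says that
$$M=\frac\lambda{2p}\ \text{ if }p<1,\qquad 0\le M\le\frac\lambda2\ \text{ if }p=1.\tag{2}$$
In both cases $0\le M\le\lambda$.

**Step 3: the endpoints are predicted almost perfectly.** The tests $v-f(b)$ and $v-f(a)$ give
$$\tfrac{1-\beta}2\,f(a)\,u+M\,(f(z)-f(b))\le\varepsilon,$$
$$\tfrac{1-\beta}2\,(1-f(b))\,u+M\,(f(z)-f(a))\le\varepsilon.\tag{3}$$
So $f(a)$ and $1-f(b)$ are both at most $8\lambda/\beta\le8\beta^2$. In particular $u>1/2\ge L2^{-N}$. Since $f$ is $L$-Lipschitz, this implies $n<N$.

**Step 4: $p<1$.** Suppose that $p=1$. Then $1-f(z)\le\lambda/(2\beta)$ by (2). Replace $[a,b]$ by $[a,z]$, which is allowed because $n<N$. Replace $p$ by the value of $f$ at the new midpoint.

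The endpoint term of $Q$ increases by at most $\lambda^2/(8\beta^2)\le\lambda\beta/8$. The midpoint term becomes zero, and the reward increases by at least $\beta$. So $Q$ strictly decreases, a contradiction.

We conclude that $M=\lambda/(2p)$ and $f(z)=p-M/\beta\ge p-\beta^2$. By (3),
$$\varepsilon\ge M\,(f(z)-f(a))\ge\frac\lambda{2p}\,(p-9\beta^2).$$
Since $p>1/2$, this gives (1). ∎

The hypothesis on the entry cost can be replaced by one on the learner's accuracy.

**Claim 3.1.** *Suppose that on every distribution, the squared loss of an exact regularized learner on $[0,1]$ exceeds that of the best 1-Lipschitz predictor by at most $\alpha\le1$. Normalize $R$ so that $\inf R=0$. Then the entry cost is at most $3\sqrt\alpha$.*

*Proof.* Let $x$ be uniform on $\{0,1\}$, with label probabilities $\pi\in[0,1]^2$, and let $\|\cdot\|$ be the $L^2$ norm under this marginal. Put $V(\pi)=\min_f\big(R(f)+\|\pi-f\|^2\big)$. Some 1-Lipschitz predictor agrees with $\pi$, so the learner's output $f_\pi$ satisfies $\|\pi-f_\pi\|^2\le\alpha$. Hence
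$$V(\pi')\le V(\pi)+2\sqrt\alpha\,\|\pi'-\pi\|+\|\pi'-\pi\|^2 .$$
Subdividing the segment from $\pi$ to $\pi'$ gives $V(\pi')\le V(\pi)+2\sqrt\alpha$. Since $\inf V=0$, we obtain $V(0,1)\le2\sqrt\alpha$. The predictor $f^\circ=f_{(0,1)}$ shows that the entry cost is at most $2\sqrt\alpha+\alpha$. ∎

Take $\mathcal F_0$ in Theorem 2.3 to be the compact family of 1-Lipschitz predictors on $[0,1]$. We obtain the following minimax statement. Among exact regularized learners that use $L$-Lipschitz predictors and are within $o(1)$ of the loss of the best 1-Lipschitz predictor, the optimal worst-case calibration error is $(1+o(1))/(8\ln L)$.

## 4 Generalization to Other Proper Losses

**Definition 4.1 (Regular loss).** Let $\ell:\{0,1\}\times[0,1]\to[0,\infty]$ be a continuous proper loss, finite on $(0,1)$, with $\ell(0,0)=\ell(1,1)=0$. Put $\varphi(v)=-\mathbb E_{y\sim\mathrm{Ber}(v)}\ell(y,v)$. We call $\ell$ *regular* if $\varphi$ is twice continuously differentiable on $(0,1)$ and $\inf\varphi''>0$. We then define
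$$\Lambda=\sup_{(0,1)}1/\varphi'',\qquad H=\max_{[0,1]}(-\varphi).$$

The squared loss has $(\Lambda,H)=(1/2,1/4)$. The cross-entropy loss has $(\Lambda,H)=(1/4,\ln2)$.

We use the dual description of proper losses from BGHN, Section 4. On $(0,1)$ we have the representation (Savage, 1971)
$$\ell(y,v)=-\varphi(v)-(y-v)\varphi'(v).\tag{4}$$
Let $\psi(t)=\max_{v\in[0,1]}(vt-\varphi(v))$. Its derivative is $\Lambda$-Lipschitz and takes values in $[0,1]$. The *dual loss* is $\psi(t)-yt$. It is nonnegative because $\varphi(0)=\varphi(1)=0$, and it equals $H$ at $t=0$.

Let $I$ be the closure in $\mathbb R$ of the range of $\varphi'$. This interval contains $0$. On $I$, the dual loss equals $\ell(y,\psi'(t))$. To the left of $I$ we have $\psi(t)=0$, and to the right we have $\psi(t)=t$. So projection onto $I$ never increases the dual loss.

A dual predictor $g:\mathcal X\to I$ represents the predictor $f=\psi'\circ g$. Its *dual smooth calibration error* is
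$$\mathsf{smCE}^{(\psi,\Lambda)}_{\mathcal D}(g)=\sup_\eta\ \mathbb E[(y-f(x))\,\eta(g(x))],$$
where $\eta$ ranges over $\Lambda$-Lipschitz maps $\mathbb R\to[-1,1]$. As BGHN observe, this is at least $\mathsf{smCE}_{\mathcal D}(f)$, because a test composed with $\psi'$ is $\Lambda$-Lipschitz. Our upper bound is for the larger of these two errors, and our lower bound is for the smaller.

**Theorem 4.2.** *Let $\ell$ be regular, let $\mathcal G_0$ be any family of dual predictors, and let $L>1$. Suppose that $(\kappa,g_0)$ minimizes*
$$\mathcal L_{\mathcal D}(\psi'\circ\kappa\circ g_0)+\frac H{\ln L}\ln^+\mathrm{Lip}(\kappa)$$
*up to error $\xi$, over $g_0\in\mathcal G_0$ and nondecreasing $L$-Lipschitz maps $\kappa:I\to I$. Then $g=\kappa\circ g_0$ has loss at most $\xi$ above the infimum over $\mathcal G_0$, and*
$$\mathsf{smCE}^{(\psi,\Lambda)}_{\mathcal D}(g)\le\frac{\Lambda H}{\ln L}+\sqrt{2\Lambda\xi}.$$

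*Proof.* The identity head gives the bound on the loss. Put $\lambda=H/\ln L$. The constant head $0$ has objective $H$, so removing the constraint $\mathrm{Lip}(\kappa)\le L$ does not change the infimum.

Fix a $\Lambda$-Lipschitz $\eta:\mathbb R\to[-1,1]$ and let $b=\mathbb E[(y-\psi'(g))\eta(g)]$. For $0\le s\le1/\Lambda$, follow $\kappa$ by the map $t\mapsto t+s\eta(t)$ and then by projection onto $I$. The result is nondecreasing, and its penalty is larger by at most $\lambda\Lambda s$. By the smoothness of $\psi$, its loss is smaller by at least $sb-\Lambda s^2/2$. If $b>\lambda\Lambda$, taking $s=(b-\lambda\Lambda)/\Lambda$ gives $(b-\lambda\Lambda)^2\le2\Lambda\xi$. ∎

**Theorem 4.3.** *Fix a regular loss, a number $\gamma<H$, and a function $\xi(L)=o(1/\ln^2L)$. Consider any regularized learner with $L$-Lipschitz predictors on $[0,1]$, entry cost at most $\gamma$, and optimization error at most $\xi(L)$. Then some distribution $\mathcal D$ with at most four inputs satisfies*
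$$\mathsf{smCE}_{\mathcal D}(f_{\mathcal D})\ge\frac{\Lambda(H-\gamma)-o(1)}{\ln L}.$$
*The term $o(1)$ tends to zero as $L\to\infty$, uniformly over learners.*

The proof is in Appendix B. It replaces the midpoint in Section 3 by a pair of nearby inputs. This pair is placed where $1/\varphi''$ is close to its supremum, which produces the constant $\Lambda$.

To see that the two theorems match, let the only base predictor be the projection of $(2x-1)\ln L$ onto $I$. Apply Theorem 4.2 with $L/(2\Lambda\ln L)$ in place of $L$. The resulting learner has $L$-Lipschitz predictors and entry cost $o(1)$. When $\xi=o(1/\ln^2L)$, its calibration error is at most $(\Lambda H+o(1))/\ln L$.

## 5 Optimization Algorithms

We return to the squared loss and prove the remaining entries of the table.

### 5.1 Counting Layers

The rate $T^{-1/2}$ of BGHN is the best possible for a penalty that sees only the number of layers.

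**Proposition 5.1.** *Let $T\ge1$, and let $R:\{0,\dots,T\}\to\mathbb R$ be arbitrary. There is a $d$ such that every minimizer of $\mathcal L_{\mathcal P_d}(\kappa)+R(t)$, over $0\le t\le T$ and $\kappa\in K^t$, has smooth calibration error at least $1/(28\sqrt T)$.*

*Proof.* Put $s=(12T)^{-1/2}$. Let $t^*$ minimize $R(t)-ts^2/2$, and take $d=(1-s)2^{-t^*}$. The ramp $r_{t^*}$ has objective $R(t^*)+s^2/4$. Let $(t,\kappa)$ be a minimizer, and define $u$ for $\kappa$ as in Claim 2.1.

Every depth above $t^*$ has penalty at least $R(t^*)+s^2/2$. So $t\le t^*$, and $u\le1-s$. Also $R(t)\ge R(t^*)-Ts^2/2$, which gives $(1-u)^2\le s^2+2Ts^2\le1/4$. Thus $u\ge1/2$. By Claim 2.1, the calibration error is at least $s/8\ge1/(28\sqrt T)$. ∎

### 5.2 Adding One Layer at a Time

The iterative algorithm of BGHN retrains the model whenever it adds a layer. For post-processing layers on a fixed base, retraining turns out to be unnecessary. Recall their *post-processing gap*,
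$$\mathsf{pGap}_{\mathcal D}(f)=\mathcal L_{\mathcal D}(f)-\min_{\kappa\in K}\mathcal L_{\mathcal D}(\kappa\circ f).$$
The minimum exists because $K$ is compact in the uniform norm. Starting from any predictor $f_0$, let $f_{t+1}=\kappa_t\circ f_t$, where $\kappa_t\in K$ attains this minimum for $f_t$.

**Theorem 5.2.** *The following hold for every $T\ge1$.*

1. *For every $\mathcal D$ and $f_0$, the predictor $f_T$ minimizes the loss over $\{\kappa\circ f_0:\kappa\in K^T\}$.*
2. *For every $\mathcal D$ and $f_0$, we have $\mathsf{smCE}_{\mathcal D}(f_{t+1})\le\mathsf{pGap}_{\mathcal D}(f_t)$. Consequently $\sum_{t\ge1}\mathsf{smCE}_{\mathcal D}(f_t)\le\mathcal L_{\mathcal D}(f_0)\le1$.*
3. *For some $\mathcal D$ and $f_0$, each of $f_1,\dots,f_T$ has calibration error at least $1/(16T)$.*

*Proof.* Part 1 is proved in Appendix C.

For part 2, write $f=f_t$ and $f^+=f_{t+1}$. Clipping does not increase the loss, so $\kappa_t$ is optimal in the convex set of all real-valued nondecreasing 2-Lipschitz maps $\theta$. Therefore
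$$\mathbb E[(y-f^+)(\theta(f)-f^+)]\le0$$
for each such $\theta$. Given a test $\eta$, take $\theta=\mathrm{id}+\frac12\eta\circ\kappa_t$. This gives
$$\mathbb E[(y-f^+)\eta(f^+)]\le2\,\mathbb E[(y-f^+)(f^+-f)]=\mathsf{pGap}_{\mathcal D}(f)-\mathbb E(f^+-f)^2 .$$
The bound on the sum follows by telescoping.

For part 3, let $f_0(x)=x$, and let $\mathcal D$ be the uniform mixture of $\mathcal P_{2^{-j-1}}$ for $1\le j\le T$. The ramp $r_t$ is optimal in $K^t$ on every component. By part 1 and strict convexity, $f_t=r_t$ almost surely. With the test $v-1/2$, every component makes a nonnegative contribution, and component $j=t$ contributes $1/(16T)$. ∎

### 5.3 Explicit Recalibration

The layers themselves can do exponentially better than the preceding bounds.

**Proposition 5.3.** *For every $\mathcal D$, $f$ and $T\ge1$, some $\kappa\in K^T$ satisfies*
$$\mathsf{smCE}_{\mathcal D}(\kappa\circ f)\le2\cdot2^{-T/2},\qquad \mathcal L_{\mathcal D}(\kappa\circ f)\le\mathcal L_{\mathcal D}(f)+3\cdot2^{-T/2}.$$

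*Proof.* Put $h=2^{-T/2}$. By averaging over shifts, there is a grid of spacing $h$ such that, with probability at least $1-h$, the value $f(x)$ avoids every interval $[z,z+h^2)$ that starts at a grid point $z$.

Let $\kappa_0$ minimize the loss among nondecreasing maps that are constant on the cells $[z,z+h)$. Comparison with rounding shows that its loss is at most $\mathcal L_{\mathcal D}(f)+2h$. Isotonic regression averages the labels on each of its level sets, so $\kappa_0\circ f$ is calibrated.

Replace the jump at each grid point $z$ by a linear piece on $[z,z+h^2]$. The resulting map lies in $K^T$, and the prediction changes with probability at most $h$. This adds at most $h$ to the loss and at most $2h$ to the calibration error. ∎

## 6 Conclusion

The best distribution-free calibration guarantee available from regularized loss minimization over $L$-Lipschitz predictors is $(1+o(1))\Lambda H/\ln L$. Penalizing the logarithm of the Lipschitz constant, which is a continuous version of depth, attains it. The square root in the earlier bound comes from charging for whole layers. The logarithmic dependence on $L$ is unavoidable for every penalty.

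**Limitations.** The lower bounds concern population loss and the worst distribution for a given regularizer. That distribution may have inputs at distance of order $1/L$. The bounds do not rule out faster rates under assumptions on the distribution, or on average over a randomly drawn regularizer. They apply to gradient descent only to the extent that it acts as a regularized learner. The upper bounds idealize a layer as an arbitrary map with a Lipschitz update. We have not determined the optimal constant for more than two labels.

## A Additional Related Works

**Calibration from loss minimization.** The closest work is BGHN, whose definitions and perturbation argument we use. Błasiok et al. (2024) prove that optimal networks are multicalibrated at all but a bounded number of sizes, again with a quadratic dependence on the inverse error. Futami and Nitanda (2025) bound the smooth calibration error of boosting and two-layer networks under margin assumptions. Fujisawa and Futami (2025) analyze $L_2$ regularization. These works study particular penalties or algorithms. We know of no earlier lower bound that holds for every penalty. Carrell et al. (2022) study miscalibration caused by overfitting, whereas our lower bounds hold with unlimited data.

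**Techniques.** Examining the extremum of a perturbed value function is the standard comparison argument for viscosity solutions (Crandall et al., 1992). Our lower bounds apply that idea to the learner's optimal value as a function of the distribution. Fitting a head is Lipschitz isotonic regression, whose optimality conditions were used by Kakade et al. (2011) to learn single-index models. Part 1 of Theorem 5.2 is analogous to the semigroup property of one-dimensional total variation denoising (Steidl et al., 2004). Proposition 5.3 combines two standard tools, isotonic regression and the randomly shifted bins used by Błasiok et al. (2023b).

## B Proof of Theorem 4.3

Fix $0<\Lambda'<\Lambda$ and $0<\Delta<H-\gamma$, and put $\lambda=\Delta/\ln L$. It suffices to find a distribution with calibration error at least $(\Lambda'-o(1))\lambda$. We may assume that $\xi>0$. By hypothesis, $\xi=o(\lambda^2)$.

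For $p\in(0,1)$, define the divergence $d(p,v)=\mathbb E_{y\sim\mathrm{Ber}(p)}\ell(y,v)+\varphi(p)$. By (4), for $v\in(0,1)$,
$$\partial_vd(p,v)=\varphi''(v)(v-p),\qquad \partial_pd(p,v)=\varphi'(p)-\varphi'(v).\tag{5}$$
In particular $d(p,v)\ge(p-v)^2/(2\Lambda)$, and this extends to $v\in[0,1]$ by continuity.

Let $v^*\in(0,1)$ minimize $\varphi$. Then $\ell(0,v^*)=\ell(1,v^*)=H$.

**Constants.** Put $\tau=(H-\gamma-\Delta)/6$. We make the following choices in order. None depends on $L$ or on the learner, and the constants in $O(\cdot)$ may depend on all of them.

1. Choose a closed interval $J$ of positive length and a number $r>0$ such that the closed $r$-neighborhood of $J$ lies in $(0,1)$, and $1/\varphi''\ge\Lambda'$ on that neighborhood.

2. Choose $\delta>0$ so small that $J\cup\{v^*\}\subset(2\delta,1-2\delta)$ and the function
$$G(s,t)=(1-v^*)\,d(\delta,s)+v^*\,d(1-\delta,t)$$
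satisfies $G(s,s)\ge H-\tau$ for all $s$. This is possible because, with $\bar p=(1-v^*)\delta+v^*(1-\delta)$, properness gives
$$\min_sG(s,s)=-\varphi(\bar p)+(1-v^*)\varphi(\delta)+v^*\varphi(1-\delta),$$
and this tends to $H$ as $\delta\to0$.

3. By continuity and compactness, choose $u_0>0$ such that $G(s,t)\ge H-2\tau$ whenever $|s-t|\le u_0$. Put $A=(\Lambda/r)\max_{[\delta,1-\delta]}\varphi''$.

4. Choose $\beta\in(0,1)$ so small that
$$\beta H\le\tau,\qquad \beta\max_{p\in J}d(p,v^*)\le\tau,\qquad 4\beta\le\delta u_0(1-\beta)\min(v^*,1-v^*).$$

5. For an integer $k\ge2$, put
$$w_0=|J|/k,\qquad \sigma(w)=\ln(w/w_0)+Aw,\qquad S=\sigma(1).$$
Since $S-\ln k$ does not depend on $k$, we can choose $k>1/u_0$ such that $\Delta(S+1)/\ln k<\Delta+\tau$.

**Configurations.** Let $N=\lceil\log_kL\rceil+1$. A configuration $c$ consists of:

- a level $n\in\{0,\dots,N\}$ and a closed interval $W\subseteq[0,1]$ of length at most $k^{-n}$;
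- two *main points* $a,b\in W$;
- a *probe*, made of points $a',b'\in W$ with $|a'-b'|\le k^{-n-1}$ and numbers $\delta\le p<q\le1-\delta$, such that $q-p\ge w_0$ and $[p,q]$ meets $J$.

The distribution $\mathcal D_c$ is the following mixture, in which inputs may coincide.

| Input | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|
| Mass | $(1-\beta)(1-v^*)$ | $(1-\beta)v^*$ | $\beta/2$ | $\beta/2$ |
| Probability of label 1 | $\delta$ | $1-\delta$ | $p$ | $q$ |

Define the reward $\rho(c)=n(S+1)+\sigma(q-p)$. For large $L$,
$$0\le\lambda\rho(c)\le\lambda(N+1)(S+1)\le\Delta+\tau .$$
Define
$$Q(c,f)=R(f)+(1-\beta)\,G(f(a),f(b))+\tfrac\beta2\big[d(p,f(a'))+d(q,f(b'))\big]-\lambda\rho(c).$$
This differs from the learner's objective on $\mathcal D_c$ by a quantity independent of $f$.

We claim that $\inf Q\le\gamma+\tau$. The function $\ell(0,\cdot)$ is increasing and $\ell(1,\cdot)$ is decreasing. Since $\gamma<H$, it follows that $f^\circ(0)<v^*<f^\circ(1)$. Take $n=0$ and $W=[0,1]$. By continuity, there are points with
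$$f^\circ(a)=\max(f^\circ(0),\delta),\qquad f^\circ(b)=\min(f^\circ(1),1-\delta).$$
For $s\ge\delta$ we have
$$d(\delta,s)=\int_\delta^s\varphi''(v)(v-\delta)\,dv\le\int_0^s\varphi''(v)\,v\,dv=\ell(0,s),$$
and the symmetric inequality holds for label $1$. So the first two terms of $Q$ sum to at most $\gamma$. For the probe, take $[p,q]=J$ and $a'=b'$ with $f^\circ(a')=v^*$. The probe term is then at most $\tau$, which proves the claim.

Choose $c$ with $\inf_fQ(c,f)\le\inf Q+\xi$, and let $f$ be the learner's output on $\mathcal D_c$. Then
$$Q(c,f)\le\inf Q+2\xi.\tag{6}$$
Let $\varepsilon=\mathsf{smCE}_{\mathcal D_c}(f)$. We may assume that $\varepsilon\le\Lambda\lambda$, and that $L$ is large enough to ensure $\Lambda\lambda\le\beta$ and $2\xi\le\tau$.

**Step 1: the main points are well predicted.** By (6) and the claim,
$$(1-\beta)\,G(f(a),f(b))\le\gamma+\Delta+3\tau=H-3\tau<(1-\beta)(H-2\tau).$$
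Hence $|f(b)-f(a)|>u_0>1/k\ge Lk^{-N}$, and so $n<N$.

The tests $\pm(v-f(b))$ give
$$(1-\beta)(1-v^*)\,|f(a)-\delta|\,u_0\le\varepsilon+\beta\le2\beta .$$
Thus $|f(a)-\delta|\le\delta/2$. In the same way, $|f(b)-(1-\delta)|\le\delta/2$. In particular $f(W)\supseteq J$.

**Step 2: the probe is well predicted.** We first note a way to construct probes. Suppose that an interval $W'$ has length at most $k^{-m}$ and that $f(W')\supseteq J$. By the intermediate value theorem, $W'$ contains a monotone sequence of points $z_0,\dots,z_k$ with $f(z_i)=\min J+iw_0$. Two consecutive points are within distance $k^{-m-1}$. Using their predictions as $p$ and $q$ gives a valid probe at level $m$ with zero divergence.

Substituting such a probe into $c$ lowers the reward by at most $S$. By (6), the probe term of $Q(c,f)$ is therefore at most $\lambda S+2\xi$. It follows that
$$f(a')=p+o(1),\qquad f(b')=q+o(1).\tag{7}$$

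**Step 3: the main points cannot cancel the probe's error.** Fix $x\in W$ and consider the test $v-f(x)$. The contribution of $a$ is its mass times $(\delta-f(a))(f(a)-f(x))$. This is negative only if $\delta$ and $f(x)$ lie on the same side of $f(a)$.

In that case, let $e$ be the smaller of their two distances to $f(a)$. By continuity, we can move $a$ within $W$ so that $f(a)$ moves toward $\delta$ by $e$. By (5), this lowers $d(\delta,f(a))$ by at least $e^2/(2\Lambda)$. So (6) gives $e=O(\sqrt\xi)=o(\lambda)$, and the contribution of $a$ is at least $-e$. The same argument applies to $b$.

Taking $x=a'$ and $x=b'$, we obtain
$$\varepsilon\ge\tfrac\beta2\,\max\{q-f(b'),\ f(a')-p\}\,\big(f(b')-f(a')\big)-o(\lambda).\tag{8}$$
By (7), $f(b')-f(a')\ge w_0/2$ for large $L$. Since $\varepsilon\le\Lambda\lambda$, we deduce that
$$f(b')\ge q-O(\lambda),\qquad f(a')\le p+O(\lambda).\tag{9}$$

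**Step 4: the probe has room to widen.** Put $h=\sqrt\xi$. Then $h=o(\lambda)$ and $\xi=o(h\lambda)$. We claim that $p\ge\delta+h$ or $q\le1-\delta-h$.

Suppose not. By (9), $f(a')\le\delta+O(\lambda)$ and $f(b')\ge1-\delta-O(\lambda)$. Let $W'$ be the interval between $a'$ and $b'$. It is a valid interval at level $n+1\le N$.

By continuity, $W'$ contains points whose predictions are within $O(\lambda)$ of $\delta$ and $1-\delta$. Using them as main points gives $G=O(\lambda^2)$. Also $f(W')\supseteq J$, so Step 2 supplies a probe with zero divergence. The reward of the new configuration is at least $(n+1)(S+1)\ge\rho(c)+1$. So $Q$ decreases by at least $\lambda-O(\lambda^2)$, which contradicts (6).

**Step 5: the size of the residual.** Assume that $q\le1-\delta-h$. The other case is symmetric, with $p$ replaced by $p-h$. Put $w=q-p$. Replacing $q$ by $q+h$ gives a valid configuration, so (6) implies
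$$\tfrac\beta2\big[d(q+h,f(b'))-d(q,f(b'))\big]\ge\lambda\big[\sigma(w+h)-\sigma(w)\big]-2\xi=\lambda h\,(\sigma'(w)-o(1)).$$
By (5), convexity and (7), the left side is at most
$$\tfrac\beta2\,h\,\big[\varphi'(q+h)-\varphi'(f(b'))\big]=\tfrac\beta2\,h\,(\varphi''(q)+o(1))\,(q+h-f(b')).$$
Since $h=o(\lambda)$, we get
$$\tfrac\beta2\,(q-f(b'))\ge\lambda\Big(\frac{\sigma'(w)}{\varphi''(q)}-o(1)\Big).$$
Now (7) and (8) give
$$\varepsilon\ge\lambda\Big(\frac{w\,\sigma'(w)}{\varphi''(q)}-o(1)\Big)=\lambda\Big(\frac{1+Aw}{\varphi''(q)}-o(1)\Big).$$

The interval $[p,q]$ meets $J$, so $q$ is within distance $w$ of $J$. If $w\le r$, then $1/\varphi''(q)\ge\Lambda'$. If $w>r$, then $Aw/\varphi''(q)\ge\Lambda$. In either case, $\varepsilon\ge(\Lambda'-o(1))\lambda$.

All error terms are uniform over learners, since $q\in[\delta,1-\delta]$ and $w\in[w_0,1]$. ∎

## C Proof of Theorem 5.2, Part 1

By strict convexity, the optimal $L$-Lipschitz head on $f_0$ gives almost surely unique predictions. We show that, for every $L>0$, the optimum with bound $2L$ is obtained from the optimum with bound $L$ by applying one layer from $K$. Part 1 then follows by induction, starting from $L=2$.

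Suppose first that $f_0$ takes finitely many values $v_1<\dots<v_m$, with masses $\mu_i>0$ and label means $p_i$. Let $t^L$ minimize $\sum_i\mu_i(t_i-p_i)^2$ subject to
$$0\le t_{i+1}-t_i\le L(v_{i+1}-v_i).$$
Clipping and uniqueness show that $t^L\in[0,1]^m$. Put
$$e_i^L=t_{i+1}^L-t_i^L,\qquad S_i^L=\sum_{j\le i}\mu_j(t_j^L-p_j).$$
We have $S_0^L=0$, and shifting all coordinates shows that $S_m^L=0$. For $1\le i<m$, shifting the coordinates after $i$ shows that
$$S_i^L>0\ \Rightarrow\ e_i^L=L(v_{i+1}-v_i),\qquad S_i^L<0\ \Rightarrow\ e_i^L=0.\tag{10}$$

Let $w_i=t_i^{2L}-t_i^L$ and $W_i=S_i^{2L}-S_i^L=\sum_{j\le i}\mu_jw_j$. If $W_i>0$, then $S_i^{2L}>0$ or $S_i^L<0$. In either case (10) gives $e_i^{2L}\ge e_i^L$. Thus
$$W_i>0\ \Rightarrow\ w_{i+1}\ge w_i.\tag{11}$$

Suppose that $e_i^{2L}>2e_i^L$ for some $i$. Then $e_i^{2L}>0$ and $e_i^L<L(v_{i+1}-v_i)$, so (10) gives $W_i\ge0$. Also $w_{i+1}>w_i$, so at least one of the following cases holds.

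- If $w_{i+1}>0$, then $W_{i+1}>0$. By (11) and induction, $w_j>0$ and $W_j>0$ for all $j>i$. This contradicts $W_m=0$.
- If $w_i<0$, then $W_{i-1}>0$. By (11) and downward induction, $w_j<0$ and $W_{j-1}>0$ for all $j\le i$. This contradicts $W_0=0$.

Hence $0\le e_i^{2L}\le2e_i^L$ for every $i$. Linear interpolation, extended by constants, gives $\theta\in K$ with $\theta(t_i^L)=t_i^{2L}$ for all $i$.

For general $f_0$, round its values to multiples of $1/j$. The finite case gives an optimal $L$-Lipschitz head $\kappa_j$ and a layer $\theta_j\in K$ such that $\theta_j\circ\kappa_j$ is optimal with bound $2L$. By the Arzelà–Ascoli theorem, a subsequence of $(\kappa_j,\theta_j)$ converges uniformly to some $(\kappa,\theta)$. Rounding changes the loss of every $2L$-Lipschitz head by at most $4L/j$. So for $f_0$ itself, $\kappa$ is optimal with bound $L$, and $\theta\circ\kappa$ is optimal with bound $2L$. ∎
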